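# THE OPTIMAL BIAS ORDER OF A SCALAR CONTACT GATE ON POLYNOMIAL READOUTS IS ONE, TWO, OR UNBOUNDED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sigmoid gate on the contact impulse lets pathwise gradients recover the boundary term of a switching surface, but slowly. If the return is nonlinear in the activation, the mean-squared error over $N$ rollouts is typically $N^{-2/3}$. We determine how much another gate can gain near one regular surface. The gate may be any non-monotone or random function of the gap, redesigned for each $N$.

For an activation in a compact interval and a finite-dimensional family of analytic readouts, the minimax error of the averaged gate term is of order $N^{-2r/(2r+1)}$. The order $r$ is $1$, $2$, or the full smoothness of the co-area densities, according to where the readouts attain their extrema. Activations in $[0,1]$ cannot beat $N^{-2/3}$ on quadratic readouts. Activations in $[-\eta,1+\eta]$ reach every order on cubic readouts exactly when $\eta>1/2$. No real gate beats $N^{-2/3}$ on quartic readouts, whereas complex gates reach every order in every degree.

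Two further lower bounds concern unrestricted readouts. Over Lipschitz readouts, when the co-area density has nonzero slope at the surface, the sigmoid's asymptotic worst-case error is within 2.7% of the best real gate with a shrinking layer. On an explicit class of models, the best estimator based on gaps and gradients from $k$ monotone gates has error of order $N^{-2k/(2k+1)}$.

## 1 INTRODUCTION

A contact that switches on or off can make the return of a rollout jump, and averaged pathwise derivatives then miss part of the gradient (Suh et al., 2022). Schwarke et al. (2025) address this by multiplying the contact impulse by a sigmoid of the gap. Anonymous (2027), which we call the source paper, shows that the derivative through this gate converges in mean to the missing boundary term. At sharpness $\kappa$ its second moment is $O(\kappa)$, and its bias is typically of order $\kappa^{-1}$ for a nonlinear readout and $\kappa^{-2}$ for an affine one. The corresponding mean-squared errors are $N^{-2/3}$ and $N^{-4/5}$.

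Kernel theory suggests that a better gate should improve these rates. When the smoothed indicator enters linearly, the estimator is a kernel estimator (Liu & Hong, 2011; Yang & Zhang, 2026). Nonnegative kernels stop at order two, but signed kernels reach any order (Tsybakov, 2009), and Horowitz (1992) uses them to smooth an indicator. A gate inside the dynamics is harder to design, because it produces a different kernel for each readout and must serve all of them at once.

Related work does not settle this problem. Wagner et al. (2024) bound the variance of sigmoid-smoothed programs from above. Ibrahim et al. (2026) compare two gate shapes through the first two moments of a relaxed Poisson variable. He & Wu (2026) obtain exactness on polynomials of discrete variables by designing backward weights. Scheffler et al. (2026) correct first-order gradients using return values and a known Gaussian noise law. Lam et al. (2020) prove minimax bounds for gradients estimated from function values. To our knowledge, none of the existing analyses optimizes over all gates placed inside a nonlinear return.

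Two kinds of readout obstruct a high order. A *well* is minimal at both hard activations, so every partial activation raises it and nothing cancels. A *ramp* is minimal at one hard activation and maximal at the other, so its errors can cancel once but not twice. Our main result is that there is no further obstruction. A finite-dimensional family with neither admits a common gate of each order.

**Contributions.** *Optimal rates.* Theorem 1 gives matching upper and lower bounds over all gates, and it is exhaustive for scalar activations and analytic readouts. Corollary 1 evaluates it for polynomials. With two activation channels, every order strictly between one and two also occurs (Proposition 1). *Optimal constant.* Theorem 2 finds the best real gate for Lipschitz readouts and compares the sigmoid with it. *Post-processing.* Theorem 3 shows that, from gaps and gradients alone, each additional order can require an additional monotone gate.

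## 2 BACKGROUND

### 2.1 SETUP

A rollout depends on a parameter $\theta\in\mathbb R^d$ and on noise $\xi\in\mathbb R^m$ with a bounded, compactly supported density $p$. Its return $L$ equals $L^+$ where the gap $g(\theta,\xi)$ is positive and $L^-$ where it is negative. We fix $\theta_0$ and write $G=g(\theta_0,\xi)$.

We keep the regularity of the source paper. The functions $g$ and $L^\pm$ are $C^1$. On a tube around $\{G=0\}$, the density $p$ is continuous, and $\nabla_\xi g\ne0$ on its support. We choose the unit of the gap so that this tube is $\{|G|\le1\}$.

A continuous function $Y(\xi)$ then has a *co-area density* on $[-1,1]$,

$$\nu_Y(s)=\int_{\{G=s\}}\frac{Y\,p}{\|\nabla_\xi g\|}\,d\mathcal H^{m-1},\qquad \mathbb E[Y\psi(G)]=\int_{-1}^1\psi\,\nu_Y\,ds, \tag{1}$$

where $\psi$ is any integrable function supported in $[-1,1]$. Proposition 1 of the source paper states that $\nabla_\theta\mathbb E[L]=\mathbb E[\nabla_\theta L]+B$ at $\theta_0$, where

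$$B=\nu_Y(0)\quad\text{for}\quad Y=(L^+-L^-)\nabla_\theta g .$$

This boundary term is the quantity to be estimated.

### 2.2 GATES AND READOUT FAMILIES

The activation ranges over a compact convex set $S\subset\mathbb R^n$ containing an engaged value $a^-$ and a free value $a^+$. For a scalar activation, $a^-=1$ and $a^+=0$. Vector activations cover separately gated impulse components and complex arithmetic. The hard gate is $H(s)=a^-$ for $s<0$ and $H(s)=a^+$ for $s\ge0$.

**Definition 1** (Gate). A gate is an absolutely continuous map $\varphi:\mathbb R\to S$ equal to $H$ outside $(-1,1)$. It may be random, in which case it is drawn afresh for each rollout, independently of $\xi$. We require $\mathbb E\int\|\varphi'\|^2<\infty$.

The logistic gate $\sigma(-\kappa s)$, with $\sigma(t)=1/(1+e^{-t})$, takes this form after an adjustment of size $O(e^{-\kappa})$.

**Assumption 1** (Readout family). The family is $\mathcal F=\operatorname{span}\{1,f_1,\dots,f_q\}$. These functions are $C^1$ near $S$ and linearly independent on $S$. Some $f\in\mathcal F$ has a nonzero jump $[\![f]\!]:=f(a^+)-f(a^-)$. At $\theta_0$, the return at activation $a$ is

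$$\Lambda(a,\xi)=c_0(\xi)+\sum_{k=1}^q c_k(\xi)f_k(a),\qquad \Lambda(a^\pm,\xi)=L^\pm(\theta_0,\xi),$$

with continuous coefficients $c_k$.

Put $Y_k=c_k\nabla_\theta g$ and $\nu_k=\nu_{Y_k}$. The derivative through the gate, called the *gate term*, and its target are

$$Z=\sum_{k=1}^q Y_k\,(f_k\circ\varphi)'(G),\qquad B=\sum_{k=1}^q[\![f_k]\!]\,\nu_k(0). \tag{2}$$

**Assumption 2** (Smoothness). Let $\beta\ge2$ be an integer. On the tube, the density of $G$ is at most $1$, $\|Y_k\|\le1$, and $\|\nu_k\|_{C^\beta}\le1$ for all $k$.

Here $\|\cdot\|_{C^j}$ is the largest supremum on $[-1,1]$ among the derivatives of orders $0,\dots,j$. Let $\widehat Z_N$ be the mean of $N$ independent gate terms. The *risk* of a gate is the supremum of $\mathbb E\|\widehat Z_N-B\|^2$ over all models, in any dimensions, that satisfy these assumptions with the given $S,\mathcal F,\beta$. We write $R_N$ for the infimum of the risk over all gates. The symbol $\asymp$ means equality up to positive factors independent of $N$.

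### 2.3 THE BIAS IDENTITY

For a readout $f$ and a gate $\varphi$, define

$$D_f(s)=\mathbb E f(\varphi(s))-f(H(s)),\qquad Q_f=\mathbb E\int\big((f\circ\varphi)'\big)^2ds .$$

Integration by parts gives, for $u\in C^1[-1,1]$,

$$\mathbb E\int_{-1}^1(f\circ\varphi)'\,u\,ds=[\![f]\!]\,u(0)-\int_{-1}^1D_f\,u'\,ds. \tag{3}$$

Combining (1)–(3) with Assumption 2 yields

$$\mathbb E Z-B=-\sum_k\int D_{f_k}\,\nu_k'\,ds,\qquad \mathbb E\|Z\|^2\le q\sum_kQ_{f_k}. \tag{4}$$

A gate has *order $r$* on $\mathcal F$ if

$$\int s^jD_f(s)\,ds=0\qquad\text{for all }f\in\mathcal F\text{ and }0\le j\le r-2. \tag{5}$$

Every gate has order one.

**Lemma 1** (Sharpening). *If $\varphi$ has order $r\le\beta$, then the gate $s\mapsto\varphi(\kappa s)$ with $\kappa=N^{1/(2r+1)}$ has risk $O(N^{-2r/(2r+1)})$.*

## 3 GATE OPTIMALITY

### 3.1 WELLS AND RAMPS

**Definition 2.** Let $f\in\mathcal F$ be nonconstant on $S$.

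- It is a *well* if $f(a^-)=f(a^+)=\min_Sf$.
- A well is *separated* if, for some $\lambda>0$, every continuous path in $S$ from $a^-$ to $a^+$ meets $\{f\ge\min_Sf+\lambda\}$.
- It is a *ramp* if $f(a^-)\le f\le f(a^+)$ on $S$.

If $S$ is an interval and the readouts are real-analytic, a well cannot be constant on $[0,1]$. Every well is then separated.

### 3.2 THE BEST GATE HAS ORDER ONE, TWO, OR ANY ORDER

**Theorem 1** (Optimal rate over all gates). *Under Assumptions 1 and 2:*

*(a) If $\mathcal F$ contains a separated well, then $R_N\asymp N^{-2/3}$.*

*(b) If $\mathcal F$ contains a ramp and no well, then $R_N\asymp N^{-4/5}$.*

*(c) If $\mathcal F$ contains neither a well nor a ramp, then gates of every order exist and $R_N\asymp N^{-2\beta/(2\beta+1)}$.*

*In each case the rate is attained by sharpening one deterministic $C^\infty$ gate. If $S$ is an interval and the readouts are real-analytic, the three cases are exhaustive.*

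*Proof idea.* Condition (5) is a nonlinear moment problem, but short excursions of the gate away from $H$ contribute to it almost additively. A fixed-point argument therefore solves it unless all excursions lie on one side of a hyperplane. Such a hyperplane is a polynomial in $s$ with coefficients in $\mathcal F$. Its lowest nonzero coefficient is a well if it multiplies an even power, and a ramp, up to sign, if it multiplies an odd power. Only parity matters, which is why no new obstruction appears beyond order two (Appendix B). Conversely, a well or a ramp forces a gate with small bias to switch quickly, and this costs variance (Appendix C).

The lower bounds in (a) and (b) each use only two fixed smooth models, so greater smoothness does not remove them. Write $r_*=1,2,\infty$ in the three cases. By Lemma 1 and these lower bounds, $r_*$ is the supremum of the orders that gates can have on $\mathcal F$.

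**Corollary 1** (Polynomial readouts). *For the family of all polynomials up to a given degree, $R_N\asymp N^{-2r/(2r+1)}$ with $r=\min(r_*,\beta)$ and $r_*$ as in Table 1.*

| activation set $S$ | degree 1 | degree 2 | degree 3 | degree $\ge4$ |
|---|---|---|---|---|
| $[0,1]$ | 2 | 1 | 1 | 1 |
| $[0,2]$ | $\infty$ | 2 | 1 | 1 |
| $[-\eta,1+\eta]$, $0<\eta\le\frac12$ | $\infty$ | $\infty$ | 2 | 1 |
| $[-\eta,1+\eta]$, $\eta>\frac12$ | $\infty$ | $\infty$ | $\infty$ | 1 |
| any compact convex neighbourhood of $[0,1]$ in $\mathbb C$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

Table 1: The best order $r_*$. In the last row the readouts are real parts of complex polynomials: the rollout is run with a complex activation and the real part of the return is kept.

The last row parallels the use of complex coefficients to pass the order barrier of positive splitting methods (Castella et al., 2009).

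The one case Theorem 1 leaves out is a family that has wells, none of them separated. Other rates do occur there.

**Proposition 1** (Intermediate orders with two channels). *Let $\beta=2$, $S=[0,1]\times[-1,1]$, $a^-=(1,0)$ and $a^+=(0,0)$. For $\gamma>1$ let*

$$f_1=x,\qquad f_2=x(1-x)+y,\qquad f_3=|y|^\gamma .$$

*Then $R_N\asymp N^{-2r/(2r+1)}$ with $r=2-1/\gamma$.*

For $\gamma=2$, these readouts have degree at most two and the optimal rate is $N^{-3/4}$. The gate that attains it uses two different length scales (Appendix D).

## 4 UNRESTRICTED READOUTS

We now return to scalar activations and drop the finite-dimensional family. The first question is how much a real gate can gain in the constant.

Fix $g$ and $p$, and let $\nu$ and $\mu$ be the co-area densities of $\nabla_\theta g$ and $\|\nabla_\theta g\|^2$. Let $\mathcal R_N(\varphi)$ be the supremum of $\mathbb E\|\widehat Z_N-B\|^2$ over returns $\Lambda=f(a)$ with $f\in C^1(\mathbb R)$ and $|f'|\le1$.

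**Theorem 2** (The optimal constant). *Suppose that $\nu\in C^1[-1,1]$ with $\nu'(0)\ne0$, and that $\mu$ is continuous with $\mu(0)>0$. Put*

$$A=3\left(\frac{\|\nu'(0)\|\,\mu(0)}{9}\right)^{2/3}.$$

*(i) Let $\varphi_N$ be gates with arbitrary real values, possibly random, that equal $H$ outside $[-\delta_N,\delta_N]$, where $\delta_N\to0$. Then $\liminf N^{2/3}\mathcal R_N(\varphi_N)\ge A$.*

*(ii) The constant $A$ is attained by sharpening the monotone gate with $|\varphi(s)-H(s)|=\frac12(1-|s|)_+^2$.*

*(iii) The logistic gate, at a suitable sharpness proportional to $N^{1/3}$, satisfies*

$$\limsup N^{2/3}\mathcal R_N\le\big(\tfrac32\log2\big)^{2/3}A<1.027\,A .$$

The derivative of the optimal gate is, up to sign, the triangular kernel familiar from minimax linear estimation under Lipschitz constraints (Sacks & Ylvisaker, 1978). Here the noise density is fixed and may be arbitrarily smooth. The adversary chooses only the readout.

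The second question is whether something better than averaging can help. Let $\xi_1,\xi_2$ be independent, each with the known density $p_0(s)\propto e^{-1/(1-s^2)}$ on $(-1,1)$. Let $g=\theta+\xi_1$ and $\theta_0=0$. The class $\mathcal P_k$ consists of the returns

$$\Lambda(a,\xi)=a\,\xi_2+\int_0^ah(\xi_1,u)\,du,\qquad h(s,a)=\sum_{j=0}^kh_j(a)s^j, \tag{6}$$

with $h_j\in C[0,1]$ and $|h_j|\le1$. These models satisfy all three assumptions of the source paper, and their gate term is the whole pathwise gradient.

In the next theorem, a *monotone gate* is a $C^1$ function that decreases from $1$ at $-\infty$ to $0$ at $+\infty$, strictly wherever its value lies in $(0,1)$. A *$k$-gate procedure* fixes $k$ such gates, which may depend on $N$. In each of $N$ independent rollouts it sees the gap, chooses one of its gates using everything seen so far, and receives the gradient. It then outputs any measurable function of the record. It may use independent randomness.

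**Theorem 3** ($k$ gates give exactly order $k$). *For each fixed $k\ge1$, as $N\to\infty$,*

$$\inf_{k\text{-gate procedures}}\ \sup_{\mathcal P_k}\ \mathbb E(\widehat B-B)^2\asymp N^{-2k/(2k+1)} .$$

*Richardson extrapolation of $k$ logistic gates attains this rate. With $k+1$ gates, the error on the same class is $O(1/N)$.*

*Proof idea.* The boundary term depends on $h$ along the line $s=0$. A gate reveals $h$ only along its own graph $a=\varphi(s)$. A polynomial of degree $k$ in $s$ can vanish on $k$ such graphs except very near the surface, where few rollouts land (Appendix F).

The upper bound is the familiar extrapolation in the bandwidth (Schucany & Sommers, 1977). The new part is the lower bound. For $k=1$, it says that no reweighting, clipping or regression of the gate terms beats $N^{-2/3}$, even when the noise law is known and $\partial_a\Lambda$ is affine in the gap.

## 5 EXAMPLES

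*The single-contact stepper.* The source paper records the velocity and the kinetic energy after a sticking impact. They are proportional to $1-a$ and $(1-a)^2$, whose difference $a(1-a)$ is a well on $[0,1]$. Hence no gate with values in $[0,1]$ has order two for both readouts.

The activations that add no kinetic energy form the interval $[0,2]$. By Table 1, gates with this property can reach order two for both readouts, but not order three.

*An explicit second-order gate.* Write $a=\sigma(-s)$ and set

$$\varphi(s)=a-c\,a(1-a)(1-2a),\qquad c=\sqrt{55}-5 .$$

Its values lie in $[-0.08,1.08]$. Since $\varphi(-s)=1-\varphi(s)$, the function $D_f$ is odd for $f(u)=u-\frac12$ and for $f(u)=u(1-u)(1-2u)$. For the remaining basis element $u(1-u)$,

$$\int_{\mathbb R}\varphi(1-\varphi)\,ds=\int_0^1\big[1-c(1-2a)^2-c^2a(1-a)(1-2a)^2\big]\,da=1-\frac c3-\frac{c^2}{30}=0 .$$

Thus (5) holds with $r=2$ for all cubics. On a fixed model, the tails add only exponentially small terms to the proof of Lemma 1. This change of gate lowers the error for the source paper's kinetic-energy readout from order $N^{-2/3}$ to $O(N^{-4/5})$, and keeps that bound for velocity.

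## 6 LIMITATIONS

(L1) *One surface, one term.* The results concern the boundary term of a single regular surface. They do not treat interacting gates, the frozen-activation part of the gradient, or optimization.

(L2) *What a gate may use.* Theorems 1 and 2 concern plain averages of true derivatives through a function of the gap. Surrogate backward passes, gates that read other state variables, and adapted sampling are outside their scope.

(L3) *Constants.* The gates of arbitrary order come from a fixed-point argument. We do not control their constants as the order or the degree grows.

(L4) *Wells that are not separated.* Proposition 1 exhibits new rates in this case but does not classify them.

(L5) *Observations in Theorem 3.* The procedure sees gaps and gradients, but not return values or $\xi_2$. As in the source paper, $\partial_a\Lambda$ is only required to be continuous in $a$.

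## 7 CONCLUSION

For a scalar activation and a finite-dimensional analytic readout family, the extrema of the readouts determine the best order of a contact gate. The sigmoid's $N^{-2/3}$ rate is optimal for activations in $[0,1]$ once quadratic costs are allowed, and for all real activations once quartic costs are allowed. Faster rates are available by overshooting on low-degree costs, by using complex activations, or by combining several gates.

## REPRODUCIBILITY STATEMENT

Appendices A–F contain the proofs. No result relies on a numerical experiment.

## A TECHNICAL PRELIMINARIES

In the lower bounds, $c$ and $C$ denote positive constants that depend on neither $N$ nor the gate.

*Proof of Lemma 1.* Sharpening replaces $D_f(s)$ by $D_f(\kappa s)$ and $Q_f$ by $\kappa Q_f$. In (4), subtract from $\nu_k'$ its Taylor polynomial of degree $r-2$ at zero, understood as zero if $r=1$. By (5), this does not change the integral. The remainder has norm at most $|s|^{r-1}$, so the bias has norm at most

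$$\sum_k\int|D_{f_k}(\kappa s)|\,|s|^{r-1}ds=O(\kappa^{-r}).$$

The risk is therefore $O(\kappa^{-2r}+\kappa/N)$. ∎

**Lemma 2** (Consequences of small risk). *Suppose that a gate has risk at most $b^2$, with $b>0$. Then for each $f\in\mathcal F$ and each smooth $\psi$,*

$$\Big|\int D_f\,\psi\,ds\Big|\le C_f\,b\,\|\psi\|_{C^{\beta-1}}, \tag{7}$$

$$Q_f\le C_f\,(1+Nb^2). \tag{8}$$

*Proof.* After subtracting a constant and scaling, we may assume that $f=\sum_kx_kf_k$ with $|x_k|\le1$. Take $m=d=1$, $g=\theta+\xi$ and $\theta_0=0$. Let $p$ be a smooth, compactly supported density equal to $\frac14$ on $[-1,1]$.

For smooth $u$ with $\|u\|_{C^\beta}\le1$, the return $\Lambda=u(\xi)f(a)$ satisfies both assumptions, with $\nu_k=x_ku/4$. Its bias is $-\frac14\int D_fu'$. For $\psi$ normalized in $C^{\beta-1}$, choosing $u(s)=\int_0^s\psi$ gives (7).

For $u\equiv1$, the mean-squared error equals $(Q_f/4-[\![f]\!]^2/16)/N$. This gives (8). ∎

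**Reduction.** To prove $R_N\ge cN^{-2r/(2r+1)}$, it suffices to find a fixed $f\in\mathcal F$ and $b_0>0$ such that every gate with risk at most $b^2$, where $0<b\le b_0$, satisfies

$$b^{1/r}\,Q_f\ge c. \tag{9}$$

Indeed, (8) then gives $b^{1/r}+Nb^{2+1/r}\ge c$. One of the two terms is at least $c/2$, and either alternative implies $b\ge cN^{-r/(2r+1)}$. The same conclusion is immediate when $b>b_0$.

## B EXISTENCE OF HIGH-ORDER GATES

**Proposition 2.** *If $\mathcal F$ has no well, there is a deterministic $C^\infty$ gate of order two. If it also has no ramp, there is such a gate of each order $r\ge2$.*

The construction uses needle variations and a fixed point, as in proofs of the maximum principle (Pontryagin et al., 1962).

*Proof.* Let $\Phi=(f_1,\dots,f_q)$, $J=(-1,0)\cup(0,1)$ and $M=q(r-1)$. For $s\in J$ and $a\in S$, put

$$v(s,a)=\Big(s^j\big[\Phi(a)-\Phi(H(s))\big]\Big)_{j=0}^{r-2}\in\mathbb R^M .$$

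Condition (5) says that $\int_Jv(s,\varphi(s))\,ds=0$.

*Step 1: no half-space contains all the vectors $v(s,a)$.* Suppose that $P=(P_0,\dots,P_{r-2})\ne0$ satisfies $P\cdot v\ge0$ on $J\times S$. Let $j$ be the least index with $P_j\neq0$, and put $f=P_j\cdot\Phi$. By linear independence, $f$ is nonconstant on $S$.

Divide the inequality by $|s|^j$ and let $s\to0$ from each side. For every $a\in S$ this gives

$$f(a)\ge f(a^+),\qquad(-1)^j\big(f(a)-f(a^-)\big)\ge0 .$$

If $j$ is even, $f$ is a well. If $j$ is odd, which requires $r\ge3$, then $-f$ is a ramp. Either conclusion contradicts the hypothesis.

*Step 2: finitely many excursions suffice.* By Step 1 and compactness of the unit sphere, there are vectors $v_i=v(s_i,a_i)$, $1\le i\le I$, with

$$\max_{\|P\|=1}\ \min_i\ P\cdot v_i<0 .$$

This inequality survives small changes of the $s_i$, so we take them distinct. By Farkas' lemma, every vector in $\mathbb R^M$ is a nonnegative combination of the $v_i$.

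Applying this to $-\sum_iv_i$ gives numbers $\tau_i>0$ with $\sum_i\tau_iv_i=0$. Since the $v_i$ span $\mathbb R^M$, there is also a linear map $T:\mathbb R^M\to\mathbb R^I$ with $\sum_i(Tx)_iv_i=x$. Multiply the $\tau_i$ by a common constant so that $\tau_i+(Tx)_i>0$ whenever $\|x\|\le1$.

*Step 3: exact cancellation.* For $\|x\|\le1$ and small $\varepsilon>0$, let $H_x$ equal $a_i$ on the interval

$$\big[s_i,\ s_i+\varepsilon(\tau_i+(Tx)_i)\big],\qquad 1\le i\le I,$$

and equal $H$ elsewhere. These intervals are disjoint and lie in a fixed compact subset of $J$.

Let $\varphi_x$ be the convolution of $H_x$ with a smooth probability density supported in $[-\varepsilon^2,\varepsilon^2]$. Since $S$ is closed and convex, $\varphi_x$ is a $C^\infty$ gate. It differs from $H_x$ only within distance $\varepsilon^2$ of at most $2I+1$ points.

The function $v$ is bounded, and it is Lipschitz in $s$ on each half of $J$. Hence, uniformly for $\|x\|\le1$,

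$$\Gamma(x):=\int_Jv(s,\varphi_x(s))\,ds=\varepsilon\sum_i\big(\tau_i+(Tx)_i\big)v_i+O(\varepsilon^2)=\varepsilon x+O(\varepsilon^2).$$

The map $\Gamma$ is continuous. For small $\varepsilon$, the map $x\mapsto x-\Gamma(x)/\varepsilon$ sends the closed unit ball into itself. Brouwer's theorem gives a fixed point, and at that point $\Gamma(x)=0$. ∎

## C PROOF OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* The upper bounds follow from Lemma 1. We use any smooth gate in case (a), and the gates of Proposition 2 with $r=2$ and $r=\beta$ in cases (b) and (c).

For the lower bounds, take a gate with risk at most $b^2$. We verify (9) in each case.

*(a) A separated well, $r=1$.* Let $f$ be the well, normalized to have minimum zero. Put $w=f\circ\varphi\ge0$, so that $D_f=\mathbb Ew$. By (7) with $\psi=1$, we have $\mathbb E\int w\le Cb$.

Every realization of $w$ starts at zero, reaches $\lambda$, and returns to zero. The Cauchy–Schwarz argument of Modica & Mortola (1977) gives

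$$\tfrac43\lambda^{3/2}\le\mathbb E\int\sqrt w\,|w'|\,ds\le\Big(Q_f\ \mathbb E\int w\,ds\Big)^{1/2}. \tag{10}$$

Thus $b\,Q_f\ge c$.

*(b) A ramp, $r=2$.* Normalize the ramp so that $f(a^-)=0$ and $f(a^+)=1$. Put $w=f\circ\varphi\in[0,1]$. Let $E=\{s:\frac13<w(s)<\frac23\}$, and let $\ell$ be its Lebesgue measure.

Any set of measure $\ell$ satisfies $\int_E|s|\,ds\ge\ell^2/4$. By (7) with $\psi(s)=-s$,

$$Cb\ge\mathbb E\int|s|\,\big|w-\mathbf 1_{\{s>0\}}\big|\,ds\ge\frac{\mathbb E\ell^2}{12}\ge\frac{(\mathbb E\ell)^2}{12}.$$

Every realization crosses from $\frac13$ to $\frac23$, so

$$\tfrac13\le\mathbb E\int_E|w'|\,ds\le(Q_f\,\mathbb E\ell)^{1/2}.$$

Thus $b^{1/2}Q_f\ge c$.

*(c) The smoothness bound, $r=\beta$.* Choose $f$ with $[\![f]\!]=1$. Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$ and $|\chi|\le1$. For $0<\delta\le1$, apply (3) to $u(s)=\chi(s/\delta)$. Cauchy–Schwarz and (7) give

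$$1\le(2\delta Q_f)^{1/2}+Cb\,\delta^{-\beta}.$$

For small $b$ we may take $\delta=(2Cb)^{1/\beta}$. This yields $b^{1/\beta}Q_f\ge c$.

Exhaustiveness follows from the observation after Definition 2. ∎

*Proof of Corollary 1.* A well or a ramp has zero derivative at any hard activation interior to $S$.

*The interval $[0,1]$.* A nonconstant affine function is not a well, and $1-a$ is a ramp. From degree two on, $a(1-a)$ is a well.

*The interval $[0,2]$.* A well or a ramp must satisfy $f'(1)=0$. This rules out degree one. In degree two it leaves only multiples of $(1-a)^2$, up to constants. These are not wells, and $(1-a)^2$ is a ramp. From degree three on, $a(1-a)^2$ is a well.

*The interval $[-\eta,1+\eta]$.* Now $f'(0)=f'(1)=0$ is necessary, which rules out degrees one and two. In degree three it leaves, up to constants, the multiples of

$$f(a)=(1-a)^2(1+2a)=1-a^2(3-2a).$$

None is a well, because $f(0)\ne f(1)$. A ramp exists exactly when $0\le f\le1$ on $S$. The two expressions for $f$ show that this means $S\subset[-\frac12,\frac32]$. From degree four on, $a^2(1-a)^2$ is a well.

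*Complex activations.* Both hard activations are interior points. A nonconstant harmonic polynomial has no interior extremum, so there is neither a well nor a ramp. ∎

## D PROOF OF PROPOSITION 1

Write a gate as $(x(s),y(s))$, and note that $1/\gamma=2-r$.

*Upper bound.* Let $\kappa\ge1$ and $\ell=\kappa^{1-r}\in[1/\kappa,1]$. Let $x$ decrease linearly from $1$ to $0$ on $[-1/\kappa,1/\kappa]$. Then $W:=\int x(1-x)=1/(3\kappa)$. Set

$$y(s)=-\frac W\ell\Big(1-\frac{|s|}\ell\Big)_+ ,$$

so that $|y|\le\frac13$ and $\int y=-W$. We bound the three bias terms in (4).

- The function $D_{f_1}$ has integral zero and is supported in $[-1/\kappa,1/\kappa]$. It contributes $O(\kappa^{-2})$.
- The function $D_{f_2}$ has integral zero, $L^1$ norm at most $2W$, and support in $[-\ell,\ell]$. It contributes $O(W\ell)=O(\kappa^{-r})$.
- The function $D_{f_3}$ has $L^1$ norm at most $2W^\gamma\ell^{1-\gamma}=O(\kappa^{-r})$.

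Also $\int x'^2=\kappa/2$ and $\int y'^2=2W^2/\ell^3\le\kappa$. The risk is therefore $O(\kappa^{-2r}+\kappa/N)$. Take $\kappa=N^{1/(2r+1)}$.

*Lower bound.* Let a gate have risk at most $b^2$, with $0<b\le1$. Apply (7) to $f_1$ with $\psi=s$, using $x(1-x)\le|x-\mathbf 1_{\{s<0\}}|$. Apply it also to $f_3$ with $\psi=1$. This gives

$$\mathbb E\int|s|\,x(1-x)\,ds\le Cb,\qquad\mathbb E\int|y|^\gamma ds\le Cb. \tag{11}$$

Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. For $0<\ell\le1$, apply (7) to $f_2$ with $\psi=\chi(s/\ell)$. By Hölder's inequality and (11),

$$\mathbb E\int x(1-x)\chi(s/\ell)\,ds\le\frac{Cb}\ell+\mathbb E\int_{-\ell}^\ell|y|\,ds\le\frac{Cb}\ell+C\ell^{r-1}b^{2-r}.$$

Since $1-\chi(s/\ell)\le2|s|/\ell$, the first bound in (11) lets us remove the cutoff at a further cost of $Cb/\ell$. Choosing $\ell=b^{1-1/r}$ gives $\mathbb E\int x(1-x)\le Cb^{1/r}$.

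Every realization of $x$ runs from $1$ to $0$, so

$$\frac\pi8\le\mathbb E\int\sqrt{x(1-x)}\,|x'|\,ds\le\big(Cb^{1/r}Q_{f_1}\big)^{1/2}.$$

This is (9). ∎

## E PROOF OF THEOREM 2

For $\alpha,v>0$, elementary minimization gives

$$\min_{t>0}\Big(\alpha^2t^2+\frac v{Nt}\Big)=3\Big(\frac{\alpha v}{2N}\Big)^{2/3}. \tag{12}$$

*Lower bound.* Take $f(a)=\min(|a|,|1-a|)$. Its mollifications are admissible readouts. They converge to $f$ uniformly, and their derivatives converge to $f'$ outside $\{0,\frac12,1\}$. An absolutely continuous gate has zero derivative almost everywhere on the preimage of this finite set. By dominated convergence, $\mathcal R_N(\varphi_N)$ is therefore at least the mean-squared error for $f$.

Put $w=f\circ\varphi_N$ and $W=\mathbb E\int w$. Inequality (10) applies with $\lambda=\frac12$ and gives $WQ_f\ge\frac29$.

For this readout $B=0$. The function $w$ is nonnegative and supported in $[-\delta_N,\delta_N]$. Hence (1) and (3) give

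$$\|\mathbb EZ\|\ge\big(\|\nu'(0)\|-o(1)\big)W,\qquad\mathbb E\|Z\|^2\ge\big(\mu(0)-o(1)\big)\frac2{9W},$$

where the $o(1)$ terms depend only on $\nu$, $\mu$ and $\delta_N$. The mean-squared error equals $(1-1/N)\|\mathbb EZ\|^2+\mathbb E\|Z\|^2/N$. Now (12) proves (i).

*Upper bounds.* For either of the two profiles, put $I_1=\int|\varphi-H|$ and $I_2=\int\varphi'^2$. Every admissible readout satisfies $|D_f|\le|\varphi-H|$ and $|(f\circ\varphi)'|\le|\varphi'|$. At sharpness $\kappa\to\infty$, (1) and (3) therefore give, uniformly in $f$,

$$\|\mathbb EZ-B\|\le\big(\|\nu'(0)\|+o(1)\big)\frac{I_1}\kappa,\qquad\mathbb E\|Z\|^2\le\big(\mu(0)+o(1)\big)\kappa I_2 .$$

For the logistic profile, the endpoint terms in (3) and the contribution of $\{|G|>1\}$ are exponentially small, because $\nabla_\theta g$ is bounded on the support of $p$.

By (12), a suitable sharpness proportional to $N^{1/3}$ gives

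$$\limsup N^{2/3}\mathcal R_N\le3\big(\tfrac12\|\nu'(0)\|\,\mu(0)\,I_1I_2\big)^{2/3}.$$

For the quadratic profile, $I_1I_2=\frac13\cdot\frac23=\frac29$. For the logistic profile, $I_1I_2=2\log2\cdot\frac16$. These values prove (ii) and (iii). ∎

## F PROOF OF THEOREM 3

Since $\mathbb E\xi_2=0$, the model (6) has

$$B=-p_0(0)\int_0^1h(0,a)\,da,\qquad Z=\big(\xi_2+h(G,\varphi(G))\big)\varphi'(G).$$

The lower bound uses Le Cam's two-point method (Tsybakov, 2009).

*Step 1: two models.* Fix a procedure with gates $\varphi_1,\dots,\varphi_k$, and let $s_j:(0,1)\to\mathbb R$ be their inverses. Each $s_j$ is continuous and monotone, so it has endpoint limits in $[-\infty,\infty]$. Put

$$\delta=N^{-1/(2k+1)},\qquad\varepsilon=(\delta/2)^k,\qquad\rho(t)=\frac t{\max(t^2,\delta^2)},$$

and define

$$h^\pm(s,a)=\pm\varepsilon\prod_{j=1}^k\big(1-s\,\rho(s_j(a))\big).$$

The function $\rho$ extends continuously to $[-\infty,\infty]$, and $|\rho|\le1/\delta$. The coefficient of $s^i$ in $h^\pm$ is therefore continuous on $[0,1]$ and bounded by $\varepsilon\binom ki\delta^{-i}\le1$. Both models lie in $\mathcal P_k$. Their boundary terms are $\mp\Delta$, where $\Delta=p_0(0)\varepsilon$.

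*Step 2: one rollout.* Suppose that gate $j$ is used. If $\varphi_j'(G)=0$, the gradient is zero in both models. Otherwise $a=\varphi_j(G)$ lies in $(0,1)$ and $s_j(a)=G$. Observing $Z$ is then equivalent to observing $\xi_2+h^\pm(G,a)$.

If $|G|>\delta$, the $j$th factor of $h^\pm(G,a)$ vanishes, so the two laws agree. If $|G|\le\delta$, then $|h^\pm(G,a)|\le2^k\varepsilon=\delta^k$.

The function $\sqrt{p_0}$ is smooth and compactly supported. The Hellinger affinity of two opposite shifts therefore satisfies

$$\int\sqrt{p_0(z-t)\,p_0(z+t)}\,dz\ge1-2t^2\big\|(\sqrt{p_0})'\big\|_{L^2}^2 .$$

Moreover $\mathbb P(|G|\le\delta)\le C\delta$. Given the past, the gap and the choice of gate have the same law in both models. The conditional affinity of one round is thus at least $1-C\delta^{2k+1}=1-C/N$.

*Step 3: the whole record.* Let $P_\pm$ be the two laws of the record, including any auxiliary randomness. Integrating out the rounds from last to first shows that their affinity is at least $(1-C/N)^N\ge c$ for large $N$. By Cauchy–Schwarz, $\int\min(dP_+,dP_-)\ge c^2/2$.

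Every real $t$ satisfies $(t+\Delta)^2+(t-\Delta)^2\ge2\Delta^2$. The sum of the two mean-squared errors is consequently at least $c^2\Delta^2$, which is of order $N^{-2k/(2k+1)}$.

*Step 4: the matching upper bound.* Put $n(s,a)=p_0(s)h(s,a)$. Each of its $s$-derivatives is bounded on $\mathbb R\times[0,1]$, uniformly over $\mathcal P_k$. For the logistic gate at sharpness $\kappa$, substitute $a=\sigma(-\kappa s)$ and apply Taylor's formula, as in the source paper:

$$\mathbb EZ_\kappa=-\int_0^1n\big(-\sigma^{-1}(a)/\kappa,\,a\big)\,da=B+\sum_{i=1}^{k-1}C_i\kappa^{-i}+O(\kappa^{-k}).$$

The remainder is uniform because $\int_0^1|\sigma^{-1}(a)|^k\,da<\infty$. Also $\mathbb EZ_\kappa^2=O(\kappa)$ uniformly, since $\xi_2$, $h(G,\cdot)$ and $p_0$ are bounded.

Choose weights $\omega_1,\dots,\omega_k$ solving the Vandermonde system

$$\sum_j\omega_j\,j^{-i}=\mathbf 1_{\{i=0\}},\qquad0\le i<k .$$

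Run $\lfloor N/k\rfloor$ rollouts at each sharpness $j\kappa$, and combine the sample means with these weights. The error is $O(\kappa^{-2k}+\kappa/N)$. Taking $\kappa=N^{1/(2k+1)}$ gives the stated rate.

*Step 5: one more gate.* Fix a monotone gate $\varphi$ equal to $H$ outside $[-\frac12,\frac12]$, with inverse $s(a)$. For the gate $\varphi(js)$, $1\le j\le k+1$, the variable $p_0(0)Z/p_0(G)$ is bounded uniformly over $\mathcal P_k$. Its mean is

$$-p_0(0)\int_0^1h\big(s(a)/j,\,a\big)\,da .$$

This is a polynomial of degree at most $k$ in $1/j$, with constant term $B$. Extrapolating the $k+1$ sample means to $1/j=0$ gives an unbiased estimator with variance $O(1/N)$. ∎
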